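# Quadratically adjustable robust linear optimization with inexact data: A short proof of the exact second-order cone program reformulation

Claude

*Autonomous unpublished manuscript*

**Keywords:** S-lemma; Separable quadratic inequality systems; Second-order cone programs; Exact conic reformulations; Adjustable robust optimization

## Abstract

Jeyakumar, Li and Woolnough (2021) proved that a two-stage robust linear program with fixed recourse and a separable quadratic decision rule has an exact second-order cone program reformulation when the data estimate and the estimation error each range over a Euclidean ball of positive radius. We give a short, self-contained proof of their theorem. Each robust constraint splits into two problems over single balls. For each ball, the multiplier is an explicit infimum of ratios, and it is valid because a quadratic in one variable is either convex or concave. No separation theorem, duality theorem, hidden convexity or matrix inequality is used. The same choice of multiplier also gives an elementary proof of their generalized S-lemma, which concerns strictly feasible diagonal systems with no linear terms in the constraints.

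## 1. Introduction

In adjustable robust optimization (ARO), some decisions are postponed until information about the uncertain data becomes available (Ben-Tal et al., 2004, 2009). Often that information is only an estimate, and a decision rule must then also be protected against the estimation error. De Ruiter et al. (2017) developed such a model for affine decision rules, and Jeyakumar et al. (2021) treated separable quadratic ones.

The problem studied in the latter paper is

$$
(IP)\qquad \min_{x,\,y(\cdot)}\ c^Tx\quad\text{subject to}\quad A(z)x+By(\hat z)\le d(z)\ \text{ for all }(z,\hat z)\in\mathcal Z .
$$

Here $c,x\in\mathbb R^n$, the matrix $B\in\mathbb R^{p\times s}$ is fixed, and the $l$th rows of $A(z)$, $B$ and $d(z)$ are

$$
(a_l+A_lz)^T,\qquad b_l^T,\qquad \nu_l+v_l^Tz,\qquad l=1,\dots,p, \tag{1}
$$

with $a_l\in\mathbb R^n$, $A_l\in\mathbb R^{n\times q}$, $b_l\in\mathbb R^s$, $\nu_l\in\mathbb R$ and $v_l\in\mathbb R^q$. The true data $z$ and their estimate $\hat z$ range over

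$$
\mathcal Z=\{(z,\hat z)\in\mathbb R^q\times\mathbb R^q:\ \|\hat z-u\|\le\gamma_1,\ \|z-\hat z\|\le\gamma_2\}, \tag{2}
$$

where $u\in\mathbb R^q$ and $\gamma_1,\gamma_2>0$. For a fixed $\theta\in(0,1]$, the second-stage decision follows the separable quadratic decision rule (QDR)

$$
y(\hat z)=\theta(y_0+P\hat z)+(1-\theta)\begin{pmatrix}\hat z^TQ_1\hat z\\ \vdots\\ \hat z^TQ_s\hat z\end{pmatrix},
\qquad Q_r=\operatorname{diag}(\xi_r^{(1)},\dots,\xi_r^{(q)}), \tag{3}
$$

whose coefficients $y_0\in\mathbb R^s$, $P\in\mathbb R^{s\times q}$ and $\xi=(\xi_r^{(j)})$ are decision variables.

The main theorem of Jeyakumar et al. (2021, Theorem 3.1) is an exact second-order cone program (SOCP) reformulation of this problem. Their proof treats $\mathcal Z$ as an intersection of two ellipsoids and develops a generalized S-lemma for it. They show that an epigraphical set is convex, separate it from an orthant, exclude a degenerate hyperplane, and convert the resulting matrix inequality into cone constraints. The convexity comes from passing to squared variables. This device is usually combined with convex duality, as in Ben-Tal and Teboulle (1996) and Ben-Tal and den Hertog (2014); see Chancelier and De Lara (2026) for a recent treatment.

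For exactly revealed data, Woolnough et al. (2021) used the classical S-lemma (Yakubovich, 1971) and Schur complements. That route can be adapted to (2), but it leaves the difficulty inside the S-lemma. The standard proofs of the S-lemma homogenize and then use the convexity theorem of Dines (1941), a rank-one decomposition, or Yuan's lemma (see Pólik and Terlaky, 2007). On a ball one can use instead the trust-region optimality conditions (Gay, 1981; Sorensen, 1982). These require a minimizer, the Lagrange multiplier rule, and separate arguments for the interior and the boundary.

The theorems below are known. Our contributions are to their proofs.

(i) We prove the S-lemma on a ball by writing down the multiplier and inspecting four points on a line (Lemma 2.1). The closest earlier idea is the level-set separation property of Nguyen and Sheu (2019). Remark 2.1 explains the relation.

(ii) We deduce the SOCP reformulation of $(IP)$ under (1)–(3) in full (Theorem 3.1). The set $\mathcal Z$ is an affine image of a *product* of two balls, and no constraint of $(IP)$ couples the two factors. Hence Lemma 2.1 and the discriminant test suffice, and a generalized S-lemma is not needed.

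(iii) We also reprove the generalized S-lemma of Jeyakumar et al. (2021) under its original hypotheses: diagonal matrices, no linear terms in the constraints, and strict feasibility (Theorem 2.1). The proof uses the same multiplier and no separation theorem.

Section 2 contains the S-lemmas and their conic forms. Section 3 proves the reformulation. Section 4 closes with some comments on the scope of the method.

## 2. S-lemmas with explicit multipliers

We first fix notation. Throughout, $\|\cdot\|$ is the Euclidean norm, $M_{jj}$ is the $j$th diagonal entry of a matrix $M$, and $M\succeq0$ means that $M$ is positive semi-definite. A *quadratic function* is a real polynomial of degree at most two. None of our proofs relies on a cited result.

**Lemma 2.1 (S-lemma on a ball).** *Let $\gamma>0$, let $g(z)=\|z\|^2-\gamma^2$, and let $f$ be a quadratic function on $\mathbb R^q$. The following are equivalent:*

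(a) *$g(z)\le0\ \Rightarrow\ f(z)\ge0$;*

(b) *there is $\lambda\ge0$ such that $f(z)+\lambda g(z)\ge0$ for all $z\in\mathbb R^q$.*

**Proof.** That (b) implies (a) is immediate. Assume (a), and set

$$
\lambda=\inf\left\{\frac{f(y)}{-g(y)}:\ g(y)<0\right\}. \tag{4}
$$

Then $0\le\lambda<\infty$, and $f+\lambda g\ge0$ wherever $g\le0$.

Suppose that $f+\lambda g$ is negative at some point $x$, so that $g(x)>0$. Take $\rho>\lambda$ so close to $\lambda$ that $h=f+\rho g$ is still negative at $x$. Since $\rho$ exceeds the infimum (4), $h$ is also negative at some $y$ with $g(y)<0$.

The line through $y$ and $x$ meets the sphere $\{g=0\}$ at two points $z',z''$, in the order $z',y,z'',x$. On the sphere, $h=f\ge0$. Therefore

$$
h(z')\ge0,\qquad h(y)<0,\qquad h(z'')\ge0,\qquad h(x)<0 .
$$

By the first three inequalities, $h$ is not concave on this line. By the last three, it is not convex there. But a quadratic in one variable is convex or concave, a contradiction. □

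The proof makes no distinction between the regular case and the "hard case" of the trust-region problem (Moré and Sorensen, 1983). The next example is an instance of the latter.

**Example 2.1 (The hard case).** Let $q=2$, $\gamma=1$ and $f(z)=\frac54-z_1^2-z_2$. On the open unit ball,

$$
\frac{f(z)}{-g(z)}=1+\frac{(z_2-\frac12)^2}{1-\|z\|^2}.
$$

So (4) gives $\lambda=1$, and $f+g=(z_2-\frac12)^2$ is non-negative with a singular Hessian.

For separable functions, global non-negativity can be written in conic form one coordinate at a time.

**Lemma 2.2 (Non-negative separable quadratics).** *Let $\delta,w\in\mathbb R^q$ and $\beta\in\mathbb R$. Then $\sum_{j=1}^q(\delta_jz_j^2+w_jz_j)+\beta\ge0$ for all $z\in\mathbb R^q$ if and only if there is $\mu\in\mathbb R^q$ with*

$$
\sum_{j=1}^q\mu_j\le\beta,\qquad \|(w_j,\ \mu_j-\delta_j)\|\le\mu_j+\delta_j,\quad j=1,\dots,q .
$$

*The $j$th cone inequality forces $\mu_j\ge0$ and $\delta_j\ge0$.*

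**Proof.** The $j$th cone inequality implies $|\mu_j-\delta_j|\le\mu_j+\delta_j$, which is the last assertion. Squaring shows that the cone inequality is equivalent to $\mu_j,\delta_j\ge0$ and $w_j^2\le4\delta_j\mu_j$. By the discriminant test, this means that

$$
\delta_jt^2+w_jt+\mu_j\ge0\quad\text{for all }t\in\mathbb R. \tag{5}
$$

Summing (5) over $j$, with $t=z_j$, proves the "if" part.

Conversely, if the function is non-negative, then each $\mu_j=-\inf_t(\delta_jt^2+w_jt)$ is finite and satisfies (5). The infimum of the function equals $\beta-\sum_j\mu_j$, which is therefore non-negative. □

**Corollary 2.1 (Worst case over a ball).** *Let $\gamma>0$, $k\in\mathbb R^q$, and let $D$ be a diagonal $q\times q$ matrix. Then*

$$
\sup_{\|z\|\le\gamma}\,(z^TDz+k^Tz)=\min_{\lambda\ge0,\ \mu\in\mathbb R^q}\Big\{\lambda\gamma^2+\sum_{j=1}^q\mu_j:\ \|(-k_j,\ \mu_j+D_{jj}-\lambda)\|\le\mu_j-D_{jj}+\lambda\ \text{ for all }j\Big\},
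$$

*and the minimum is attained.*

**Proof.** The left side is finite. By Lemma 2.1, a real number $M$ is at least the left side if and only if, for some $\lambda\ge0$,

$$
\sum_{j=1}^q\big((\lambda-D_{jj})z_j^2-k_jz_j\big)+M-\lambda\gamma^2\ge0\quad\text{for all }z\in\mathbb R^q .
$$

By Lemma 2.2, this happens if and only if some pair $(\lambda,\mu)$ that is feasible on the right has value at most $M$. □

Corollary 2.1 is all that Section 3 requires. Before turning to it, we show that the multiplier (4) also yields Theorem 2.1 of Jeyakumar et al. (2021).

**Theorem 2.1 (Generalized S-lemma for separable systems).** *Let $W,W_1,\dots,W_m$ be diagonal $q\times q$ matrices, $w\in\mathbb R^q$ and $\alpha,r_1,\dots,r_m\in\mathbb R$. Put*

$$
f(z)=z^TWz+w^Tz+\alpha,\qquad g_i(z)=z^TW_iz-r_i,\quad i=1,\dots,m .
$$

*Assume that some $\bar z$ satisfies $g_i(\bar z)<0$ for all $i$. The following are equivalent:*

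(a) *$g_i(z)\le0$ for $i=1,\dots,m\ \Rightarrow\ f(z)\ge0$;*

(b) *there are $\lambda_1,\dots,\lambda_m\ge0$ such that $f+\sum_i\lambda_ig_i\ge0$ on $\mathbb R^q$;*

(c) *there are $\lambda_1,\dots,\lambda_m\ge0$ and $\mu_1,\dots,\mu_q\ge0$ such that, with $\delta_j=W_{jj}+\sum_i\lambda_i(W_i)_{jj}$,*

$$
\alpha-\sum_{i=1}^m\lambda_ir_i-\sum_{j=1}^q\mu_j\ge0,\qquad \delta_j\ge0,\quad \|(w_j,\ \mu_j-\delta_j)\|\le\mu_j+\delta_j,\quad j=1,\dots,q .
$$

**Proof.** Lemma 2.2 gives (b) ⇔ (c), and (b) ⇒ (a) is immediate. We prove (a) ⇒ (b) by induction on $m$, the case $m=0$ being trivial.

Let $S=\{z:g_i(z)\le0\text{ for }i<m\}$ and

$$
\lambda_m=\inf\left\{\frac{f(y)}{-g_m(y)}:\ y\in S,\ g_m(y)<0\right\}.
$$

By (a) and the existence of $\bar z$, we have $0\le\lambda_m<\infty$, and $f+\lambda_mg_m\ge0$ at every point of $S$ where $g_m\le0$. It suffices to extend this inequality to all of $S$. Indeed, $f+\lambda_mg_m$ has the same form as $f$, so the induction hypothesis then supplies $\lambda_1,\dots,\lambda_{m-1}$.

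Suppose that the inequality fails at $x\in S$, so that $g_m(x)>0$. For $\rho$ slightly larger than $\lambda_m$, the function $h=f+\rho g_m$ is negative at $x$ and at some $y\in S$ with $g_m(y)<0$. Choose $t\in(0,1)$ with $tg_m(x)+(1-t)g_m(y)=0$, and choose $z$ with

$$
z_j^2=tx_j^2+(1-t)y_j^2,\qquad w_jz_j\le0,\qquad j=1,\dots,q. \tag{6}
$$

Then $g_i(z)=tg_i(x)+(1-t)g_i(y)$ for every $i$. Hence $z\in S$ and $g_m(z)=0$, so $h(z)=f(z)\ge0$ by (a).

On the other hand, convexity of the square gives $|z_j|\ge|tx_j+(1-t)y_j|$, so

$$
w_jz_j=-|w_j|\,|z_j|\le t\,w_jx_j+(1-t)\,w_jy_j .
$$

The remaining terms of $h$ are affine in the squared coordinates. Thus $h(z)\le th(x)+(1-t)h(y)<0$, a contradiction. □

**Remark 2.1 (Origins of the ideas).** Choosing a multiplier as an extreme ratio is the device of the one-step Hahn–Banach extension. Comparing values along a chord of the ball occurs in the trust-region argument of Sorensen (1982), and Tuy and Tuan (2013) derived S-lemmas from a topological minimax theorem.

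Closest to Lemma 2.1 is the work of Nguyen and Sheu (2019); see also Wang et al. (2026). They characterize the S-lemma with equality by whether $\{g=0\}$ separates $\{f<0\}$, and show that such a separation requires $g$ to be affine. Our four-point step is the spherical case of this last fact. We prove it directly and apply it to the perturbed Lagrangian $h$, so that no further argument is needed to obtain the multiplier. We are not aware of this proof of Lemma 2.1 in the literature.

In Theorem 2.1, the point (6) is the one used by Jeyakumar et al. (2021). Removing one constraint at a time is familiar from inductive proofs of Farkas' lemma (e.g. Bartl, 2008). Lemma 2.2 is standard; compare Ben-Tal and den Hertog (2014) and Woolnough et al. (2021).

## 3. Exact SOCP reformulations for AROs with inexact data

Let $(IP\text{-}QDR)$ denote problem $(IP)$ with the rule (3), in the variables $(x,y_0,P,\xi)$. To state its conic counterpart, take variables $x\in\mathbb R^n$, $\tilde y_0\in\mathbb R^s$, $\tilde P\in\mathbb R^{s\times q}$ and $\tilde\xi=(\tilde\xi_r^{(j)})$. For $l=1,\dots,p$, we abbreviate four affine functions of these variables:

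$$
\begin{aligned}
e_l&=A_l^Tx-v_l, &\qquad \kappa_l&=a_l^Tx+\theta b_l^T\tilde y_0-\nu_l+e_l^Tu,\\
k_l&=e_l+\theta\tilde P^Tb_l, &\qquad D_l&=(1-\theta)\sum_{r=1}^s(b_l)_r\operatorname{diag}(\tilde\xi_r^{(1)},\dots,\tilde\xi_r^{(q)}).
\end{aligned}
$$

In this notation, the program $(SOCP_{IP})$ of Jeyakumar et al. (2021) minimizes $c^Tx$ over $(x,\tilde y_0,\tilde P,\tilde\xi)$ and auxiliary scalars $\lambda_1^{(l)},\lambda_2^{(l)},\mu_j^{(l)},\sigma_j^{(l)}$. Its constraints, for $l=1,\dots,p$ and $j=1,\dots,q$, are

$$
\kappa_l+\lambda_1^{(l)}\gamma_1^2+\lambda_2^{(l)}\gamma_2^2+\sum_{i=1}^q\big(\mu_i^{(l)}+\sigma_i^{(l)}\big)\le0, \tag{7}
$$

$$
\big\|\big(-(k_l)_j,\ \mu_j^{(l)}+(D_l)_{jj}-\lambda_1^{(l)}\big)\big\|\le\mu_j^{(l)}-(D_l)_{jj}+\lambda_1^{(l)}, \tag{8}
$$

$$
\big\|\big(-(e_l)_j,\ \sigma_j^{(l)}-\lambda_2^{(l)}\big)\big\|\le\sigma_j^{(l)}+\lambda_2^{(l)}, \tag{9}
$$

$$
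\lambda_1^{(l)}-(D_l)_{jj}\ge0,\qquad \lambda_1^{(l)},\ \lambda_2^{(l)},\ \mu_j^{(l)},\ \sigma_j^{(l)}\ge0. \tag{10}
$$

The variables of the two problems are related by re-centring the decision rule at $u$:

$$
\tilde y_0=y_0+Pu+\frac{1-\theta}{\theta}\begin{pmatrix}u^TQ_1u\\ \vdots\\ u^TQ_su\end{pmatrix},\qquad
\tilde P=P+\frac{1-\theta}{\theta}\begin{pmatrix}2u^TQ_1\\ \vdots\\ 2u^TQ_s\end{pmatrix},\qquad \tilde\xi=\xi. \tag{11}
$$

This map is a bijection, since from its image one recovers $\xi$, then $P$, then $y_0$.

**Theorem 3.1.** *Let the data be as in (1)–(3), with $\gamma_1,\gamma_2>0$ and $\theta\in(0,1]$.*

(a) *The problems $(IP\text{-}QDR)$ and $(SOCP_{IP})$ have the same optimal value in $[-\infty,+\infty]$.*

(b) *A point $(x,y_0,P,\xi)$ solves $(IP\text{-}QDR)$ if and only if there are $\lambda_1^{(l)},\lambda_2^{(l)},\mu_j^{(l)},\sigma_j^{(l)}$ which, together with $x$ and the triple $(\tilde y_0,\tilde P,\tilde\xi)$ given by (11), solve $(SOCP_{IP})$.*

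**Proof.** Write $\hat z=u+\zeta$ and $z=u+\zeta+\eta$. Then $(z,\hat z)\in\mathcal Z$ exactly when $\|\zeta\|\le\gamma_1$ and $\|\eta\|\le\gamma_2$. Expanding (3) and using (11) gives

$$
y(u+\zeta)=\theta(\tilde y_0+\tilde P\zeta)+(1-\theta)\big(\zeta^TQ_r\zeta\big)_{r=1}^s .
$$

Hence the $l$th component of $A(z)x+By(\hat z)-d(z)$ is

$$
\kappa_l+(\zeta^TD_l\zeta+k_l^T\zeta)+e_l^T\eta .
$$

Since $\zeta$ and $\eta$ vary independently, the $l$th robust constraint is equivalent to

$$
\kappa_l+\sup_{\|\zeta\|\le\gamma_1}(\zeta^TD_l\zeta+k_l^T\zeta)+\sup_{\|\eta\|\le\gamma_2}e_l^T\eta\le0. \tag{12}
$$

Apply Corollary 2.1 with $(D,k,\gamma)=(D_l,k_l,\gamma_1)$ and with $(D,k,\gamma)=(0,e_l,\gamma_2)$. Both minima are attained, so (12) holds if and only if (7)–(9) hold for some $\lambda_1^{(l)},\lambda_2^{(l)}\ge0$ and $\mu^{(l)},\sigma^{(l)}\in\mathbb R^q$. The other inequalities in (10) follow from (8) and (9), by the last assertion of Lemma 2.2.

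Each $l$ has its own auxiliary variables. Thus (11) maps the feasible set of $(IP\text{-}QDR)$ bijectively onto the projection of the feasible set of $(SOCP_{IP})$ to the variables $(x,\tilde y_0,\tilde P,\tilde\xi)$. Both objectives equal $c^Tx$, and (a) and (b) follow. □

**Remark 3.1 (Non-separable rules).** Neither Lemma 2.1 nor the derivation of (12) uses diagonality. Let the $Q_r$ be arbitrary symmetric matrices, and put $D_l=(1-\theta)\sum_r(b_l)_rQ_r$. The second supremum in (12) equals $\gamma_2\|e_l\|$. By Lemma 2.1, the $l$th robust constraint therefore holds if and only if there are $\lambda\ge0$ and $\tau\ge\gamma_2\|e_l\|$ with

$$
\begin{pmatrix}\lambda I_q-D_l&-k_l/2\\ -k_l^T/2&-\kappa_l-\tau-\lambda\gamma_1^2\end{pmatrix}\succeq0 .
$$

This is the counterpart, for inexact data, of the semi-definite reformulation of Woolnough et al. (2021).

## 4. Conclusion and outlook

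The exact SOCP reformulation of $(IP)$ under (1)–(3) rests on three elementary facts. Each constraint splits over two balls, a quadratic on a line is convex or concave, and a separable quadratic can be minimized one coordinate at a time. The explicit multiplier behind the proof also gives the generalized S-lemma for strictly feasible diagonal systems whose constraints have no linear terms.

The splitting in (12) depends on the product structure of $\mathcal Z$. If the true data $z$ are also required to lie in a prescribed set, as in de Ruiter et al. (2017), then $\zeta$ and $\eta$ are in general coupled and our proof does not apply. It would be useful to know which couplings of this kind still allow an exact conic reformulation with quadratic decision rules.
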